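\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\CL}{\mathcal{C}_\Lambda}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{center}
{\sc\Large A short proof of the adaptive minimax rate\\ for testing copula densities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Gayraud and Tribouley tested a parametric family of bivariate copula densities against Besov alternatives of unknown smoothness $s\ge1/2$, separated from it in $L_2$-norm. They found the adaptive minimax rate $(n/\sqrt{\log\log n})^{-s/(2s+1)}$ and proposed a rank-based wavelet test to attain it. We give short elementary proofs of both bounds. The upper bound follows by conditioning on the estimated margins and stopping a martingale. The lower bound is reduced to the independence copula by a randomization. The wavelet needs only one derivative, and the endpoint $s=1/2$ is covered. The original statement requires three corrections to its ranges of parameters, and we show that it is false without any one of them.

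\medskip
\noindent{\bf Index Terms} --- Adaptation, Copula Density, Minimax Testing, Ranks.
\end{abstract}

\section{Introduction}

The law of a pair $(X,Y)$ with continuous margins $F$ and $G$ is determined by these margins and by the law of $(F(X),G(Y))$, the copula. A statistician who has chosen a parametric family of copulas wants to check it against the data without modelling the margins; see \cite{Fer} for a survey. When the copula has a density $c$, minimax theory asks how far from the family $c$ must be for the misfit to be detected.

For directly observed data the answer is classical \cite{Ing93}. When the smoothness is unknown, the sample size $n$ has to be replaced in the rate by $n/\sqrt{\log\log n}$. This was shown by Spokoiny \cite{Spo} in white noise and by Ingster \cite{Ing00} for densities. Fromont and Laurent \cite{FL} attain this rate with $U$-statistics for a simple null, and up to a logarithmic factor for translation and scale families. Their key tool is the exponential inequality of \cite{HRB}.

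In the copula model the margins have to be estimated. Gayraud and Tribouley \cite{GT} built a wavelet test from ranks and obtained the same kind of rate for a composite null and $s\ge1/2$. A similar restriction on $s$ appears in regression with unknown design \cite{KP}. We know of no other proof of their theorem. For the upper bound, they compare the statistic with the one that would be used if the margins were known. This calls for Taylor expansions of high order, moment bounds from \cite{GMT}, and the inequality of Gin\'e, Lata\l a and Zinn \cite{GLZ}. For the lower bound, they use a covering argument and expand a squared likelihood ratio.

We keep their statistic and their critical values, and base the proof on three observations.
\begin{itemize}
\item Given the subsample used for the margins, the pseudo-observations are i.i.d. If we centre them at their {\bf conditional mean}, the ranks contribute only a bias vector, which the Poincar\'e Inequality reduces to uniform spacings.
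\item The degenerate part of the statistic is a martingale which {\bf bounds its own increments}. After stopping, the Bernstein Inequality suffices.
\item A copula density bounded from below is a {\bf mixture} of the uniform density and another one. The likelihood computation can therefore be made at the uniform density, where different levels are exactly orthogonal.
\end{itemize}

Several ingredients are borrowed. The martingale structure of degenerate $U$-statistics is standard \cite{HRB}; see \cite{Oli} for its use on squared norms of sums and \cite{Zie} for quadratic forms. Stopping arguments for martingale tails go back at least to \cite{Fre}. The net on the parameter set in the upper bound is taken from \cite{GT}. The prior with random signs and a random level is that of \cite{Ing93,Spo,Ing00}. Goldreich \cite{Gol} uses a randomized reduction between identity and uniformity testing, in the direction opposite to ours.

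Sections 2 to 4 describe the wavelets, the test and the minimax criterion. Section 5 states the results. Section 6 compares them with \cite{GT} and lists the three corrections. The upper bound is proved in Section 7, with two lemmas established in Appendices A and B, and the lower bound in Section 8. Appendix C contains the counterexamples and is not used in these proofs.

\section{Wavelet Setting}

We write $\|\cdot\|$ for the $L_2$-norm, $|\cdot|$ for the Euclidean norm and $|\cdot|_p$ for the $\ell_p$-norm. The letter $K$ denotes positive constants which depend only on the fixed parameters of the problem, and never on $n$, $j$ or $c$.

\subsection{Wavelet expansion}

Take the orthonormal basis of $L_2([0,1])$ constructed in \cite{CDV} from a compactly supported, continuously differentiable scaling function $\phi$. At each level $j$, starting from a coarsest level $r_0$, it has scaling functions $\phi_{j,k}$ and wavelets $\psi_{j,k}$, $0\le k<2^j$, with $\int\psi_{j,k}=0$. For some integer $L$, these functions vanish outside $[(k-L)2^{-j},(k+L)2^{-j}]$, are bounded by $L2^{j/2}$, and have derivatives bounded by $L2^{3j/2}$. Put
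$$I_{j,k}=[(k-L-1)2^{-j},(k+L+1)2^{-j}]\cap[0,1].$$

For $k=(k_1,k_2)$, set $\phi_{j,k}=\phi_{j,k_1}\otimes\phi_{j,k_2}$ and $R_{j,k}=I_{j,k_1}\times I_{j,k_2}$. A point lies in at most $(2L+3)^2$ rectangles of a given level; we call this {\it bounded overlap}. Define
$$\Phi_j=(\phi_{j,k})_k:[0,1]^2\to\R^{4^j},\qquad \theta_j(f)=\int\Phi_jf,$$
and let $P_j$ be the orthogonal projection on the span of the $\phi_{j,k}$, so that $|\theta_j(f)|=\|P_jf\|$. Finally, $\beta_j(f)$ is the vector of the $3\cdot4^j$ coefficients of $f$ on the wavelets of level $j$, of types $\phi\otimes\psi$, $\psi\otimes\phi$ and $\psi\otimes\psi$.

\subsection{Besov Bodies}

\begin{definition}
A function $f$ belongs to $b_{s,p,\infty}(M)$ if $|\beta_j(f)|_p\le M2^{-j(s+1-2/p)}$ for all $j\ge r_0$.
\end{definition}

Definition 1 of \cite{GT} has $M^{1/p}$ in place of $M$, which only relabels the radii. We have
\begin{equation}\label{emb}
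b_{s',p',\infty}(M)\subset b_{s,p,\infty}(2M)\quad\mbox{if } p\ge2,\ s\le s',\ s-2/p\le s'-2/p'.
\end{equation}
Indeed $|\beta_j|_p\le|\beta_j|_{p'}$ if $p\ge p'$, and $|\beta_j|_p\le(3\cdot4^j)^{1/p-1/p'}|\beta_j|_{p'}$ otherwise. In particular, for $f\in b_{s,p,\infty}(M)$ with $p\ge2$ and $s\ge1/2$,
\begin{equation}\label{tail}
|\beta_j(f)|\le2M2^{-js}\qquad\mbox{and}\qquad\|f-P_jf\|\le3M2^{-js}.
\end{equation}

\section{Statistical Procedures}

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with unknown continuous margins and copula density $c$. Let $\CL=\{c_\lambda,\lambda\in\Lambda\}$, $\Lambda\subset\R^{d_\Lambda}$, be a known family of copula densities. Here is the test of \cite{GT}.

Fix $\pi\in(0,1)$ and put $n_1=\lfloor\pi n\rfloor$, $n_2=n-n_1$. Let $\widehat F,\widehat G$ be the empirical margins of the last $n_1$ pairs. The other pairs give the pseudo-observations $Z_i=(\widehat F(X_i),\widehat G(Y_i))$, $1\le i\le n_2$. The squared distance from $c$ to $c_\lambda$ is estimated by
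$$\widetilde T_j(\lambda)=\frac1{n_2(n_2-1)}\sum_{i\ne i'}\big\langle\Phi_j(Z_i)-\theta_j(c_\lambda),\,\Phi_j(Z_{i'})-\theta_j(c_\lambda)\big\rangle .$$
Given a set of levels $J$ and critical values $t_j$, the test is
$$D_\Lambda=\I\Big\{\inf_{\lambda\in\Lambda}\widetilde T_j(\lambda)>t_j\ \mbox{ for some } j\in J\Big\}.$$

\section{Minimax Theory}

As in the upper bound of \cite{GT}, the densities are uniformly bounded: we fix $B>\sup_\lambda\|c_\lambda\|_\infty$. For $\tau=(s,p,M)$ and $v>0$, the null hypothesis $c\in\CL$ is tested against the set of copula densities
$$\Gamma(\tau,v)=\Big\{c\in b_{s,p,\infty}(M):\ c\le B,\ \inf_{\lambda\in\Lambda}\|c-c_\lambda\|\ge v\Big\}.$$
The parameter $\tau$ is only known to lie in a set $\cS$. Put
$$\ell_n=\sqrt{\log\log n},\qquad v_n(s)=(n/\ell_n)^{-s/(2s+1)},$$
write $\P_\lambda$ for $\P_{c_\lambda}$, and define the risk of a test $D$ by
$$\mathcal R_n(D,a)=\sup_{\lambda\in\Lambda}\P_\lambda(D=1)+\sup_{\tau\in\cS}\ \sup_{c\in\Gamma(\tau,av_n(s))}\P_c(D=0).$$

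\begin{definition}
The sequence $v_n$ is the adaptive minimax rate over $\cS$, and $D^\star$ is adaptive optimal, if there are $a,A>0$ such that $\inf_D\mathcal R_n(D,a)\to1$ and $\mathcal R_n(D^\star,A)\to0$.
\end{definition}

\section{Main results}

Suppose that $\CL\subset b_{s_\Lambda,p_\Lambda,\infty}(M_\Lambda)$, with $p_\Lambda\ge1$. Fix any $\bar M\ge2M_\Lambda$ and let
$$\cS=\big\{(s,p,M):\ 1/2\le s\le s_\Lambda,\ p\ge2,\ s-2/p\le s_\Lambda-2/p_\Lambda,\ 0<M\le\bar M\big\},$$
which is assumed nonempty. By (\ref{emb}),
\begin{equation}\label{incl}
\CL\subset b_{s,p,\infty}(\bar M)\subset b_{1/2,2,\infty}(2\bar M)\qquad\mbox{for all }(s,p,M)\in\cS.
\end{equation}
The two assumptions below are those of \cite{GT}.
\begin{itemize}
\item {\bf A0:} $\Lambda$ is compact and $\|c_\lambda-c_{\lambda'}\|_\infty\le Q|\lambda-\lambda'|^\nu$ on $\Lambda\times\Lambda$, for some $Q,\nu>0$.
\item {\bf AInf:} $c_{\lambda_0}>m$ on $[0,1]^2$, for some $\lambda_0\in\Lambda$ and $m>0$.
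\end{itemize}

\subsection{Lower Bound}

\begin{theorem}\label{low}
Assume {\bf AInf}, and suppose that $\cS$ is nontrivial: for some $p$ and some $s_{\min}<s_{\max}$, it contains $(s,p,\bar M)$ for all $s\in[s_{\min},s_{\max}]$. Then, for $0<a<\min(m,\bar M)/2$,
$$\lim_{n\to\infty}\inf_D\mathcal R_n(D,a)=1.$$
This also holds with the bound $B$ removed from both hypotheses.
\end{theorem}

\subsection{Upper Bound}

Define $j(s)$ by $2^{j(s)}=(n_2/\ell_{n_2})^{1/(2s+1)}$. Take $J=\{\lfloor j_0\rfloor,\dots,\lfloor j_\infty\rfloor\}$ and
$$2^{j_0}=\log n_1\log n_2,\qquad j_\infty=j(1/2),\qquad t_j=3\mu\,\frac{2^j}{n_2}\,\ell_{n_2}.$$

\begin{theorem}\label{up}
There is $\mu_0$, depending only on $L$ and $B$, such that for every $\mu\ge\mu_0$,
\begin{equation}\label{first}
\lim_{n\to\infty}\sup_{\lambda\in\Lambda}\P_\lambda(D_\Lambda=1)=0.
\end{equation}
If {\bf A0} holds, then with $A=2\sqrt{3\mu}+6\bar M2^{s_\Lambda}$,
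\begin{equation}\label{second}
\lim_{n\to\infty}\sup_{\tau\in\cS}\ \sup_{c\in\Gamma(\tau,Av_{n_2}(s))}\P_c(D_\Lambda=0)=0.
\end{equation}
Both relations remain true for a smaller $j_\infty$, provided that $\tau$ is restricted in (\ref{second}) by $j(s)\le j_\infty$.
\end{theorem}

\subsection{Optimality}

Since $v_{n_2}(s)\le Kv_n(s)$ for all $s$, the two bounds combine as follows.

\begin{theorem}
If {\bf A0} and {\bf AInf} hold, $\cS$ is nontrivial and $\mu\ge\mu_0$, then $v_n$ is the adaptive minimax rate over $\cS$ and $D_\Lambda$ is adaptive optimal.
\end{theorem}

\section{Discussion}

Theorems 1 to 3 correspond to those with the same numbers in \cite{GT}; all comparisons refer to the arXiv version. Two assumptions have been dropped: {\bf A0} in the lower bound, and the condition on the order of differentiability $q$ of $\phi$ in the upper bound. Beyond the wavelet basis, the proofs use only textbook facts: the Bernstein and Poincar\'e Inequalities, the tightness of the Kolmogorov statistic, and the exponential representation of uniform spacings.

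Three points have been corrected. In place of $\cS$ and $j_\infty$, \cite{GT} has
\begin{align*}
\cS'&=\{(s,p,M):\ s\ge1/2,\ p\ge2,\ s-2/p\le s_\Lambda-2/p_\Lambda,\ M\ge M_\Lambda\},\\
2^{j'_\infty}&=(n_2/\log n_2)^{1/2}\wedge(n_1/\log n_1)^{1/2-1/(2q)}.
\end{align*}
Thus we bound the radius by an arbitrary constant, we extend $J$ up to $j(1/2)$, and we require $s\le s_\Lambda$, which is automatic when $p\ge p_\Lambda$. The argument of \cite[Section 8.3]{GT} relies on all three points: its constant $A$ depends on $M$, it takes a level of order $j(s)$ to be in $J$, and it takes the null family to lie in the Besov body of the alternative. None of the three can be omitted.

\begin{proposition}\label{sharp}
\begin{enumerate}
\item[(i)] Assume {\bf A0} and {\bf AInf}. Over any set of parameters containing $(1/2,2,M)$ for all large $M$, one has $\inf_D\mathcal R_n(D,a)\to1$ for every $a>0$.
\item[(ii)] With $j'_\infty$ in place of $j_\infty$, relation (\ref{second}) fails at $s=1/2$ for $\CL=\{1\}$, whatever $A$.
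\item[(iii)] Without the condition $s\le s_\Lambda$, relation (\ref{second}) can fail under {\bf A0}, whatever $A$.
\item[(iv)] If $s_\Lambda<1/2$, relation (\ref{first}) can fail although $\cS'$ is nontrivial.
\end{enumerate}
\end{proposition}

Part (i) applies to $\cS'$ whenever this set is nonempty. So the lower bound of \cite{GT} also holds exactly as printed, while no test satisfies the upper bound over $\cS'$. The original range of levels is covered by the last sentence of Theorem \ref{up}.

\section{Proof of Theorem \ref{up}}

The $Z_i$ are almost surely unchanged when $(X_i,Y_i)$ is replaced by $(F(X_i),G(Y_i))$, so we may suppose the margins uniform. Put
$$H(u,v)=(\widehat F(u),\widehat G(v)),\qquad\epsilon=\sup_{0\le u\le1}|\widehat F(u)-u|\vee|\widehat G(u)-u|.$$
By Kolmogorov's Theorem, $\epsilon=O_P(n^{-1/2})$. This is uniform in $c$, since neither the law of $\widehat F$ nor that of $\widehat G$ depends on $c$. Hence the event $\mathcal E=\{\epsilon\le2^{-j_\infty}\}$ has probability tending to one.

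\subsection{Expansion of the statistic}

For a function $f$, define
$$\Delta_j(f)=\int(\Phi_j\circ H-\Phi_j)f.$$
Given $H$, the vectors $\Phi_j(Z_i)$ are i.i.d. with mean $\theta_j(c)+\Delta_j(c)$. Let $\xi_i$ be these vectors minus their conditional mean, let $\bar\xi$ be the average of the $\xi_i$, and put
$$d_j(\lambda)=\theta_j(c-c_\lambda)+\Delta_j(c).$$
Then $\Phi_j(Z_i)-\theta_j(c_\lambda)=\xi_i+d_j(\lambda)$, and so
\begin{equation}\label{exp}
\widetilde T_j(\lambda)=|d_j(\lambda)|^2+2\langle\bar\xi,d_j(\lambda)\rangle+\frac2{n_2(n_2-1)}\sum_{i<i'}\langle\xi_i,\xi_{i'}\rangle .
\end{equation}
The first lemma controls the last two terms, and the second one controls the bias due to the ranks.

\begin{lemma}\label{noise}
Let $\mu\ge\mu_0$. Let $\Lambda'$ be a single point of $\Lambda$ or, under {\bf A0}, the whole of $\Lambda$. With probability tending to one, uniformly in $\Lambda'$ and in the copula densities $c\le B$,
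$$\Big|\widetilde T_j(\lambda)-|d_j(\lambda)|^2\Big|\le\frac{|d_j(\lambda)|^2+t_j}2\qquad\mbox{for all }j\in J,\ \lambda\in\Lambda'.$$
\end{lemma}

\begin{lemma}\label{bias}
Uniformly in the copula densities $c\le B$ of $b_{1/2,2,\infty}(2\bar M)$,
$$\max_{j\in J}\,n2^{-j}|\Delta_j(c)|^2=O_P(1).$$
\end{lemma}

By (\ref{incl}), Lemma \ref{bias} applies under the null and under all the alternatives. Since $\ell_{n_2}\to\infty$, we may work on the event where the conclusion of Lemma \ref{noise} holds and $|\Delta_j(c)|\le\sqrt{t_j}/4$ for all $j\in J$.

\subsection{Proof of Relation (\ref{first}) (First type error)}\label{sfirst}

Suppose that some $\lambda$ satisfies
\begin{equation}\label{acc}
\|P_j(c-c_\lambda)\|\le\sqrt{t_j}/4\qquad\mbox{for all }j\in J,
\end{equation}
as is the case if $c=c_\lambda$. Take $\Lambda'=\{\lambda\}$. For all $j\in J$ we have $|d_j(\lambda)|^2\le t_j/4$, hence $\widetilde T_j(\lambda)\le7t_j/8$. Thus $D_\Lambda=0$.

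\subsection{Proof of Relation (\ref{second}) (Second type error)}

Let $v=v_{n_2}(s)$, $c\in\Gamma(\tau,Av)$ and $j=\lfloor j(s)\rfloor$. Since $j(s_\Lambda)\le j(s)\le j_\infty$, the level $j$ is in $J$ for large $n$, uniformly in $\tau$. Moreover $t_j\le3\mu v^2$ and $2^{-js}\le2^{s_\Lambda}v$. By (\ref{tail}) and (\ref{incl}), every $\lambda$ satisfies
$$\|P_j(c-c_\lambda)\|\ge Av-6\bar M2^{-js}\ge2\sqrt{t_j},$$
so that $|d_j(\lambda)|\ge7\sqrt{t_j}/4$. Taking $\Lambda'=\Lambda$, we get
$$\inf_{\lambda\in\Lambda}\widetilde T_j(\lambda)\ge\frac12\Big(\frac{49}{16}-1\Big)t_j>t_j .$$
Thus $D_\Lambda=1$. Removing levels from $J$ cannot increase the first type error, and only the level $\lfloor j(s)\rfloor$ was used here. This gives the last sentence of the theorem.\qed

\section{Proof of Theorem \ref{low}}

We again take the margins uniform. Data with other margins are obtained from these by the quantile transforms.

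\subsection{Discretisation of $\cS$}

Define $s_j$ by $2^{j(2s_j+1)}=n/\ell_n$. Let $\tilde J$ be the set of integers $j$ such that $s_{\min}\le s_j\le(s_{\min}+s_{\max})/2$. For large $n$ it has $N\ge(\log n)/K$ elements, and $\min\tilde J\to\infty$. Put
$$\rho_j=v_n(s_j)=2^{-js_j}=(2^j\ell_n/n)^{1/2}.$$
Uniformly on $\tilde J$, we have $\rho_j\to0$ and $2^{-js_{\max}}=o(\rho_j)$.

\subsection{A family included in the alternatives}

For signs $\delta_k=\pm1$, let
$$g_{j,\delta}=2^{-j}\sum_k\delta_k\,\psi_{j,k_1}\otimes\psi_{j,k_2},\qquad c_{j,\delta}=c_{\lambda_0}+2a\rho_j\,g_{j,\delta}.$$
Then $\|g_{j,\delta}\|=1$, $\|g_{j,\delta}\|_\infty\le K$, and $g_{j,\delta}$ integrates to zero in each variable. So for large $n$, all $j\in\tilde J$ and all $\delta$, the function $c_{j,\delta}$ is a copula density bounded by $B$.

Recall that $\CL\subset b_{s_{\max},p,\infty}(\bar M)$. Only the level $j$ of $c_{\lambda_0}$ has been modified, and
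$$2^{j(s_j+1-2/p)}|\beta_j(c_{j,\delta})|_p\le\bar M2^{-j(s_{\max}-s_j)}+2a\le\bar M$$
for large $n$. Also, by (\ref{tail}), every $\lambda$ satisfies
$$\|c_{j,\delta}-c_\lambda\|\ge|\beta_j(c_{j,\delta}-c_\lambda)|\ge2a\rho_j-4\bar M2^{-js_{\max}}\ge a\rho_j .$$
Hence $c_{j,\delta}\in\Gamma((s_j,p,\bar M),av_n(s_j))$.

Let $\P_\Pi$ be the law of the sample when $j\in\tilde J$ and then $\delta$ are drawn uniformly. Every test has risk at least $1-\mathrm{TV}(\P_{\lambda_0},\P_\Pi)$, and a constant test has risk one. It remains to show that this total variation distance tends to zero.

\subsection{Reduction to the independence copula}\label{sred}

Note that $m<1$. Independently for each observation, keep it with probability $m$, and otherwise replace it by a draw from the density $(c_{\lambda_0}-m)/(1-m)$. This turns a sample from $1+f$ into a sample from $c_{\lambda_0}+mf$. A randomization does not increase total variation. It is therefore enough to compare a uniform sample with the mixture of the samples from $1+\omega_jg_{j,\delta}$, where $\omega_j=2a\rho_j/m\le\rho_j$.

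Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]^2$. The likelihood ratio is $\bar{\mathcal L}=N^{-1}\sum_{j\in\tilde J}\mathcal L_j$, where $\mathcal L_j=\E_\delta\prod_i(1+\omega_jg_{j,\delta}(U_i))$. With independent signs $\delta$ and $\delta'$,
$$\E\,\mathcal L_j\mathcal L_{j'}=\E_{\delta,\delta'}\Big(1+\omega_j\omega_{j'}\int g_{j,\delta}\,g_{j',\delta'}\Big)^n .$$
This equals one if $j\ne j'$. For $j=j'$, the bounds $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$ give
\begin{equation}\label{chi}
\E\,\mathcal L_j^2\le\E_{\delta,\delta'}\exp\Big(n\omega_j^24^{-j}\sum_k\delta_k\delta'_k\Big)\le\exp\big(n^2\omega_j^44^{-j}/2\big).
\end{equation}
The right-hand side is at most $\exp(\ell_n^2/2)=\sqrt{\log n}$. Consequently
$$4\,\mathrm{TV}(\P_{\lambda_0},\P_\Pi)^2\le\E\,\bar{\mathcal L}^2-1\le\frac{\sqrt{\log n}}N\longrightarrow0,$$
which proves the theorem.\qed

\section{Appendix A: Proof of Lemma \ref{noise}}

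We use the Bernstein Inequality in the following form. If $\eta_1,\dots,\eta_{n_2}$ are martingale differences, bounded by $b$ and with conditional variances at most $\sigma^2$, then
\begin{equation}\label{bern}
\P\Big(\Big|\sum_i\eta_i\Big|\ge x\Big)\le2\exp\Big(-\min\Big\{\frac{x^2}{4n_2\sigma^2},\frac x{2b}\Big\}\Big).
\end{equation}
Indeed, $e^u\le1+u+u^2$ on $[-1,1]$ gives $\E\exp(y\sum_i\eta_i)\le\exp(n_2\sigma^2y^2)$ for $|y|\le1/b$. One then applies the Markov Inequality with $|y|=\min\{x/(2n_2\sigma^2),1/b\}$.

We condition on $H$, assume that $\mathcal E$ holds, and write $\ell=\ell_{n_2}$. There is $\kappa$, depending only on $L$ and $B$, such that for all $j\in J$ and all vectors $e$,
\begin{equation}\label{mom}
|\xi_i|^2\le\kappa4^j,\qquad\E\langle\xi_i,e\rangle^2\le\kappa|e|^2 .
\end{equation}
To see this, note that $\phi_{j,k}\circ H$ is bounded by $L^22^j$ and vanishes outside $R_{j,k}$. Bounded overlap then gives the first inequality. It also gives the second one:
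$$\E\langle\xi_i,e\rangle^2\le B\int\Big(\sum_ke_k\,\phi_{j,k}\circ H\Big)^2\le B(2L+3)^2\sum_ke_k^2\,L^44^j\,\mathrm{area}(R_{j,k}).$$
We set $\mu_0=16\kappa$.

\subsection{The quadratic term}

Let $S_i=\xi_1+\dots+\xi_i$, $S_0=0$, and $W_i=\sum_{r\le i}\langle\xi_r,S_{r-1}\rangle$. The last sum in (\ref{exp}) is $W_{n_2}$. Put $x=\mu n_22^j\ell/4$. Since $\ell=o(2^{j_0})$, for large $n$ the inequality $|W_i|\le x$ implies
$$|S_i|^2=\sum_{r\le i}|\xi_r|^2+2W_i\le2\kappa n_24^j .$$
Stop the martingale $W$ when it first leaves $[-x,x]$. Its increments become
$$\eta_i=\langle\xi_i,S_{i-1}\rangle\,\I\{|W_1|,\dots,|W_{i-1}|\le x\}.$$
By (\ref{mom}), we may apply (\ref{bern}) to them with $b=\kappa\sqrt{2n_2}\,4^j$ and $\sigma^2=2\kappa^2n_24^j$. If $|W_{n_2}|>x$, the stopped martingale also ends outside $[-x,x]$. As $\mu\ge16\kappa$, we obtain
$$\P(|W_{n_2}|>x)\le2\exp\big(-\min\{2\ell^2,\ell\sqrt{n_2}\,2^{-j}\}\big)\le\frac2{(\log n_2)^2}+\frac{2^{j+1}}{\ell\sqrt{n_2}}.$$
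The sum of these bounds over $j\in J$ tends to zero, because $2^{j_\infty}\le\sqrt{n_2}$. When $|W_{n_2}|\le x$ and $n_2\ge3$, the last term of (\ref{exp}) is at most $t_j/4$ in absolute value.

\subsection{The linear term}

For $j\in J$ we have $n_2t_j\ge(\log n)^2/K$ and $n_2\sqrt{t_j}\,2^{-j}\ge n^{1/4}/K$. So (\ref{bern}) and (\ref{mom}) give, for any fixed vector $e$,
$$\P\big(|\langle\bar\xi,e\rangle|>\sqrt{t_j}\,|e|/4\big)\le2\exp\big(-(\log n)^2/K\big).$$
The family $\{c_\lambda,\lambda\in\Lambda'\}$ contains an $n^{-2}$-net for $\|\cdot\|$ with at most $n^K$ points. Take a union bound over the vectors $e=d_j(\lambda)$, for $j\in J$ and $c_\lambda$ in the net, and use $|d_j(\lambda)-d_j(\lambda')|\le\|c_\lambda-c_{\lambda'}\|$. With probability tending to one, for all $j\in J$ and $\lambda\in\Lambda'$,
$$2|\langle\bar\xi,d_j(\lambda)\rangle|\le\frac{\sqrt{t_j}}2\big(|d_j(\lambda)|+n^{-2}\big)+2\sqrt\kappa\,2^jn^{-2}\le\frac{|d_j(\lambda)|^2}2+\frac{t_j}4 .$$
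Adding the bounds for the two terms proves the lemma.\qed

\section{Appendix B: Proof of Lemma \ref{bias}}

\subsection{Reduction to the constant function}

We show that on $\mathcal E$, for all $j\in J$,
\begin{equation}\label{red}
|\Delta_j(c)|\le B|\Delta_j(1)|+K2^{j/2}\epsilon .
\end{equation}
The function $h_k=\phi_{j,k}\circ H-\phi_{j,k}$ vanishes outside $R_{j,k}$ and is bounded by $K4^j\epsilon$. Hence $\|h_k\|\le K2^j\epsilon$. Let $\bar c_k\in[0,B]$ be the mean of $c$ on $R_{j,k}$. The $k$-th coordinate of $\Delta_j(c)$ is $\bar c_k\int h_k+\int h_k(c-\bar c_k)$, so the Cauchy--Schwarz Inequality gives
$$|\Delta_j(c)|\le B|\Delta_j(1)|+K2^j\epsilon\,\Big(\sum_k\int_{R_{j,k}}(c-\bar c_k)^2\Big)^{1/2}.$$
The integrals can only increase if $\bar c_k$ is replaced by the mean of $P_jc$ on $R_{j,k}$. The Poincar\'e Inequality states that $\int_R(f-\bar f)^2\le h^2\int_R|\nabla f|^2$ on a rectangle $R$ with sides at most $h$, where $\bar f$ is the mean of $f$ on $R$. Together with bounded overlap, it yields
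$$\sum_k\int_{R_{j,k}}(c-\bar c_k)^2\le K\big(\|c-P_jc\|^2+4^{-j}\|\nabla P_jc\|^2\big).$$
By (\ref{tail}) with $s=1/2$, we have $\|c-P_jc\|\le K2^{-j/2}$. Differentiating the expansion of $P_jc$ level by level, and using bounded overlap and (\ref{tail}) again,
$$\|\nabla P_jc\|\le K\|c\|+K\sum_{r_0\le r<j}2^r|\beta_r(c)|\le K2^{j/2}.$$
The sum of the integrals is thus at most $K2^{-j}$, which proves (\ref{red}).

\subsection{Study of $\Delta_j(1)$}

Since $\epsilon=O_P(n^{-1/2})$, it remains to prove that, with probability tending to one,
\begin{equation}\label{one}
|\Delta_j(1)|\le K\sqrt{2^j/n}\qquad\mbox{for all }j\in J.
\end{equation}
Let $\varphi$ be the vector of the $2^j$ univariate scaling functions of level $j$. Put $\alpha=\int\varphi\circ\widehat F$, $\alpha'=\int\varphi\circ\widehat G$ and $\gamma=\int\varphi$. Then $|\gamma|\le1$ by the Bessel Inequality, and
$$\Delta_j(1)=\alpha\otimes\alpha'-\gamma\otimes\gamma=(\alpha-\gamma)\otimes\alpha'+\gamma\otimes(\alpha'-\gamma).$$
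By symmetry, it suffices to prove (\ref{one}) with $\alpha-\gamma$ in place of $\Delta_j(1)$.

The function $\widehat F$ equals $i/n_1$ on the $i$-th spacing of a uniform sample, $0\le i\le n_1$. The lengths of these spacings can be represented as $E_i/\Sigma$, where the $E_i$ are independent standard exponential variables with sum $\Sigma$ (see \cite{Pyk}). Therefore
$$\alpha=\frac{n_1}\Sigma(\gamma'+\zeta),\qquad\gamma'=\frac1{n_1}\sum_{i=0}^{n_1}\varphi(i/n_1),\qquad\zeta=\frac1{n_1}\sum_{i=0}^{n_1}(E_i-1)\varphi(i/n_1).$$
We bound the three sources of error in turn.

First, $n_1/\Sigma-1=O_P(n^{-1/2})=o_P(\sqrt{2^{j_0}/n})$.

Next, $\gamma'$ is a Riemann sum for $\gamma$, and each coordinate of $\varphi$ has supremum and total variation at most $K2^{j/2}$. So $|\gamma'-\gamma|\le K2^j/n$.

Finally, $\E\zeta_k^2\le K/n$, and $\E\zeta_k^4\le9(\E\zeta_k^2)^2$ because $\E(E_i-1)^4=9$. The coordinates $\zeta_k$ and $\zeta_{k'}$ are independent if $|k-k'|>2L$. Thus $|\zeta|^2$ has mean at most $K2^j/n$ and variance at most $K2^j/n^2$. By the Chebyshev Inequality,
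$$\P\big(|\zeta|^2>(K+1)2^j/n\big)\le K2^{-j}.$$
The sum of these bounds over $J$ tends to zero. This proves (\ref{one}) and the lemma.\qed

\section{Appendix C: Proof of Proposition \ref{sharp}}

Below, $\eta>0$ is a small constant, and $g_j$ is $g_{j,\delta}$ with all signs equal to one.

\medskip\noindent{\bf (i)} Fix $n$. Let $c'$ be the average of $c_{\lambda_0}$ on the cells of a dyadic grid, so fine that $\int|c'-c_{\lambda_0}|\le n^{-2}$. Then $c'\ge m$ is a copula density. As $j\to\infty$, it has $O(2^j)$ nonzero coefficients at level $j$, each of size $O(2^{-j})$. So each $c'+\eta g_{j,\delta}$ is a copula density, bounded by $B$, which lies in $b_{1/2,2,\infty}(M)$ for some $M$.

Since $\CL$ is compact in $L_2$, we have $\sup_\lambda|\beta_j(c'-c_\lambda)|\to0$. For large $j$, these densities are therefore at distance at least $\eta/2$ from $\CL$. Apply the randomization of Section \ref{sred} with $c'$ in place of $c_{\lambda_0}$, and then (\ref{chi}) with $\omega_j=\eta/m$. For large $j$, the mixture over $\delta$ is within $2/n$ of $\P_{\lambda_0}$ in total variation. Every test thus has risk at least $1-2/n$ as soon as $av_n(1/2)\le\eta/2$.

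\medskip\noindent{\bf (ii)} If $q=1$, then $J$ is empty and the test never rejects. Otherwise let $r=\lfloor j'_\infty\rfloor$ and $c=1+\eta2^{-r/2}g_r\in b_{1/2,2,\infty}(\eta)$. Then $\|c-1\|\ge\eta(\log n_2/n_2)^{1/4}$, which is of larger order than $v_{n_2}(1/2)$. But $P_j(c-1)=0$ for $j\le r$. So (\ref{acc}) holds, and $\P_c(D_\Lambda=0)\to1$ by Section \ref{sfirst}.

\medskip\noindent{\bf (iii)} Let $\Lambda=\{0\}\cup\{2^{-r}:r>r_0\}$, with $c_0=1$ and $c_{2^{-r}}=1+\eta2^{-r}(g_{r_0}+g_r)$. Assumption {\bf A0} holds with $\nu=1$, and $\CL\subset b_{1,4,\infty}(1)$. For these parameters $(3/2,2,1)\in\cS'$.

Choose $r$ with $2^r\asymp n^{1/3}$, and let $c=1+\eta2^{-r}g_{r_0}$, which lies in $b_{3/2,2,\infty}(1)$. For all $\lambda$,
$$\|c-c_\lambda\|^2=\eta^2\big((\lambda-2^{-r})^2+\lambda^2\big)\ge\eta^24^{-r}/2,$$
which is of larger order than $v_{n_2}(3/2)^2$. For $\lambda=2^{-r}$, however, $\|P_j(c-c_\lambda)\|^2$ vanishes if $j\le r$, and equals $\eta^24^{-r}\asymp2^r/n=o(t_j)$ if $j>r$. Again (\ref{acc}) holds and $\P_c(D_\Lambda=0)\to1$.

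\medskip\noindent{\bf (iv)} Let $\phi$ be twice continuously differentiable. For each large $j$, choose a set $\mathcal K_j$ of at least $2^j/(Kj^2)$ indices whose intervals $I_{j,k}$ are disjoint and contained in $(\frac12+\frac1{j+1},\frac12+\frac1j)$. Let $z=\psi_{r_0,0}$ and
$$w(u)=\eta\sum_j2^{-j/4}\sum_{k\in\mathcal K_j}\phi'(2^ju-k),\qquad c=1+w\otimes z .$$
The terms of $w$ have integral zero and disjoint supports. So $c$ is a copula density, and it is H\"older continuous of order $1/4$. Take $\CL=\{c\}$, $s_\Lambda=1/4$ and $p_\Lambda=4$. Then $\cS'$ is nontrivial.

By Donsker's Theorem, with probability bounded away from zero, $\epsilon\le Kn^{-1/2}$ and $\widehat F(u)-u>n^{-1/2}$ on $[1/2,2/3]$. Work on this event, with $j\in J$ and $k\in\mathcal K_j$. We have $\int\phi_{j,k}w=0$ since $\int\phi\phi'=0$. Taylor's formula and $2^j=o(\sqrt n)$ then give
$$\int(\phi_{j,k}\circ\widehat F)\,w\ge\eta2^{j/4}\big(\|\phi'\|^2n^{-1/2}-K2^j\epsilon^2\big)\ge2^{j/4}n^{-1/2}/K,$$
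while $\int(z\circ\widehat G)z\to1$. The functions $\phi_{j,k}\otimes z$ are orthonormal and lie in the range of $P_j$. By the Bessel Inequality,
$$|\Delta_j(w\otimes z)|^2\ge\frac{2^{3j/2}}{Kj^2n},$$
which is of larger order than $t_j$. By (\ref{one}), the same is true of $|\Delta_j(c)|^2$, outside an event of vanishing probability. Lemma \ref{noise}, which assumes no smoothness, now gives $\liminf\P_c(D_\Lambda=1)>0$.\qed

\begin{thebibliography}{99}
\bibitem{CDV} A. Cohen, I. Daubechies and P. Vial. Wavelets on the interval and fast wavelet transforms. {\it Appl. Comput. Harmon. Anal.} 1 (1993), 54--81.
\bibitem{Fer} J.-D. Fermanian. An overview of the goodness-of-fit test problem for copulas. arXiv:1211.4416, 2012.
\bibitem{Fre} D. A. Freedman. On tail probabilities for martingales. {\it Ann. Probab.} 3 (1975), 100--118.
\bibitem{FL} M. Fromont and B. Laurent. Adaptive goodness-of-fit tests in a density model. {\it Ann. Statist.} 34 (2006), 680--720.
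\bibitem{GT} G. Gayraud and K. Tribouley. A test of goodness-of-fit for the copula densities. arXiv:0902.4842, 2009.
\bibitem{GMT} C. Genest, E. Masiello and K. Tribouley. Estimating copula densities through wavelets. {\it Insurance Math. Econom.} 44 (2009), 170--181.
\bibitem{GLZ} E. Gin\'e, R. Lata\l a and J. Zinn. Exponential and moment inequalities for $U$-statistics. In {\it High Dimensional Probability II}, Birkh\"auser, 2000, 13--38.
\bibitem{Gol} O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. Preprint, Weizmann Institute of Science, 2016.
\bibitem{HRB} C. Houdr\'e and P. Reynaud-Bouret. Exponential inequalities, with constants, for $U$-statistics of order two. In {\it Stochastic Inequalities and Applications}, Birkh\"auser, 2003, 55--69.
\bibitem{Ing93} Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives I, II, III. {\it Math. Methods Statist.} 2 (1993).
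\bibitem{Ing00} Yu. I. Ingster. Adaptive chi-square tests. {\it J. Math. Sci.} 99 (2000), 1110--1119.
\bibitem{KP} G. Kerkyacharian and D. Picard. Regression in random design and warped wavelets. {\it Bernoulli} 10 (2004), 1053--1105.
\bibitem{Oli} R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem{Pyk} R. Pyke. Spacings. {\it J. Roy. Statist. Soc. Ser. B} 27 (1965), 395--449.
\bibitem{Spo} V. G. Spokoiny. Adaptive hypothesis testing using wavelets. {\it Ann. Statist.} 24 (1996), 2477--2498.
\bibitem{Zie} I. Ziemann. An elementary proof of the Hanson--Wright inequality. arXiv:2509.00881, 2025.
\end{thebibliography}

\end{document}
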